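\documentclass[onecolumn,journal,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\rb}{\mathrm{rb}}
\allowdisplaybreaks[2]

\begin{document}
\title{Beyond Random Binning: The Constant Term of Secure Random Number Generation from Positive Full-Rank Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the maximum length of a key extracted from $n$ independent copies of a finite source with side information, at a fixed variational distance $\varepsilon\in(0,1)$ from an ideal key. The upper and lower bounds in Hayashi's semi-finite length analysis differ by $\frac12\log n+O(1)$. We first show that the logarithmic term is zero for every source with positive conditional varentropy, and that every universal$_2$ hash family attains this order. Our main result determines the key length up to $o(1)$ when the joint probability matrix has positive entries and at least two rows, all linearly independent. No symmetry or non-lattice condition is needed. The constant term is given by a Gaussian allocation problem and is attained by binning that depends on the type of the secret sequence. The converse holds for all hash functions. Uniform random binning can be strictly suboptimal, and the constant term is not determined by the distribution of the conditional information.
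\end{abstract}

\section{Introduction}
An asymptotic expansion locates an optimal coding length only as precisely as its remainder allows. We examine this issue for secure random number generation. One party observes $A^n$, an eavesdropper observes $E^n$, and the pairs $(A_i,E_i)$ are independent with a common distribution on finite alphabets. Let $\ell_n^\varepsilon$ be the largest length of a key $f(A^n)$ that is within variational distance $\varepsilon$ of a uniform key independent of $E^n$. Let $H$ and $V>0$ be the conditional entropy and varentropy. Watanabe and Hayashi \cite{WH} determined $\ell_n^\varepsilon$ up to $O(\log n)$. Hayashi \cite{H18} then proposed semi-finite length analysis, in which an upper and a lower bound are each expanded through the constant order. Up to vanishing remainders, \cite[Theorem 1]{H18} gives explicit constants $F_1^\varepsilon,F_3^\varepsilon$ with
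\begin{align}
-\tfrac12\log n+F_3^\varepsilon\le \ell_n^\varepsilon-nH-\sqrt{nV}\,\Phi^{-1}(\varepsilon)\le F_1^\varepsilon .\label{old}
\end{align}
This leaves open both the logarithmic term and the constant term of $\ell_n^\varepsilon$.

The upper bound in \eqref{old} comes from the smooth min-entropy. Renes \cite{Renes} showed that the converses of \cite{RW,WH,YSP} and his hypothesis testing converse coincide whenever they are nontrivial. For a uniform bit observed through a binary symmetric channel, Yang, Schaefer, and Poor \cite{YSP} attained this bound within $O(1)$. Regula and Tomamichel \cite{RT} recently sharpened the leftover hash lemma, and Regula and Cheng \cite{RC} proved that the sharpened bound is tight for strongly $4$-universal families up to a constant factor in the distance. Berta, Cheng, and Tomamichel \cite{BCT} obtained second order expansions for a large class of $f$-divergences. The constant term of $\ell_n^\varepsilon$ requires more, namely the distance of the best function with additive error $o(n^{-1/2})$.

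We obtain the following results for fixed $\varepsilon\in(0,1)$.
\begin{itemize}
\item For every source with $V>0$, the logarithmic term is zero, and any universal$_2$ family attains this order (Theorem \ref{T1}).
\item For every source whose probability matrix is positive and has full row rank $|\cA|\ge2$, a Gaussian allocation problem determines $\ell_n^\varepsilon$ up to $o(1)$ (Theorem \ref{T2}). This covers all positive sources in which $A$ is binary and not independent of $E$.
\item Uniform random binning is optimal for some of these sources and strictly suboptimal for others. Two sources with the same distribution of $\log P_{A|E}(A|E)$ can have different constant terms (Theorem \ref{T3}). Hence no pair of bounds that depends only on this distribution, as \eqref{old} does, can match in general.
\end{itemize}

The mechanism is as follows. Given $E^n$, each of $M$ bins has room for probability $1/M$. The min-entropy bound charges a sequence only for the part of its probability above $1/M$. However, very unlikely sequences already fill a fraction $b$ of the bin, so overflow starts at $(1-b)/M$. This costs $-\log(1-b)$ nats. A hash function can lower the cost by reserving emptier bins for those types of $A^n$ whose probability tends to be near the threshold. Our converse shows that, for positive full-rank sources, nothing else helps.

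Several ideas come from earlier work. Theorem \ref{T1} adapts the one-sided second moment bound of \cite{YSP}, with a clipping level that depends on $E^n$. The advantage of source-dependent functions without side information was observed in \cite{H13}. The perturbation of noise along a gradient in Lemma \ref{Lrigid} is inspired by the work of Eldan and Lee \cite{EL} on Talagrand's convolution conjecture; see \cite{Chen} for the Boolean cube. We also use Stein's characterization of the Gaussian law \cite{Stein}.

Section \ref{S2} defines the information quantities and the allocation problem. Section \ref{S3} gives single shot bounds and states the theorems. Section \ref{S4} prepares the limit theorems. Sections \ref{S5}, \ref{S6}, and \ref{S7} prove Theorems \ref{T1}, \ref{T2}, and \ref{T3}, and Section \ref{S8} concludes.

\section{Preliminaries}\label{S2}
\subsection{Notations}
Let $P=P_{AE}$ be a distribution on a finite set $\cA\times\cE$ with $P_E>0$. Letters are written $\alpha,\beta$ and sequences $a\in\cA^n$, $e\in\cE^n$. The sequence $e^{i\beta}$ is $e$ with its $i$-th letter replaced by $\beta$. Logarithms are natural, $t_+=\max(t,0)$, and $\Phi,\varphi$ are the standard Gaussian distribution function and density. The symbol $C$ denotes constants independent of $n$.

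Let $\cH$ be the space of mean zero functions in $L^2(P)$. Let $\cH_A$ and $\cH_E$ be its subspaces of functions of $\alpha$ and of $\beta$, and let $\cK$ be the orthogonal complement of $\cH_A+\cH_E$ in $\cH$. If $(a,e)$ has joint type $\hat P$, put
\[
J:=\sqrt n\,(\hat P/P-1)\in\cH .
\]
Its orthogonal projections $x$ on $\cH_A$ and $y$ on $\cH_E$ are the normalized types of $a$ and $e$.

We call $P$ \emph{positive full-rank} if $|\cA|\ge2$ and the matrix $(P(\alpha,\beta))$ has positive entries and rank $|\cA|$.

\subsection{Information quantities for higher order asymptotics}
Put $\imath(\alpha,\beta):=\log P_{A|E}(\alpha|\beta)$. Let $H$, $V$, and $\mu_3$ be the mean, variance, and third central moment of $-\imath$. We always assume $V>0$. As in \cite{BCT}, write $V=V_1+V_2$, where $V_1$ is the variance of $\E[\imath|E]$. Fix $\varepsilon\in(0,1)$ and define
\begin{align}
z&:=\Phi^{-1}(\varepsilon),\qquad p_0:=\varphi(z)/\sqrt V,\qquad Y:=\sqrt V z+\langle J,\imath\rangle,\nonumber\\
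a_n&:=nH+\sqrt{nV}z+\frac{\mu_3}{6V}(z^2-1)+1 .
\end{align}

In the rest of this section $P$ is positive full-rank. Let $\G$ be the closed subgroup of $\R$ generated by the numbers $\imath(\alpha,\beta')-\imath(\alpha,\beta)$. Either $\G=d\mathbb Z$ with $d>0$, or $\G=\R$, in which case we put $d=0$. If $d=0$, let $\psi:=0$. Otherwise let $\psi$ be the continuous $d$-periodic function with
\begin{align}
\psi(t):=1+\frac d2-t-\frac{d\,\ee^{-t}}{1-\ee^{-d}}\qquad(0\le t\le d).
\end{align}
The slope of $t+\psi(t)$ then lies between $d/(\ee^d-1)$ and $d\ee^d/(\ee^d-1)$.

Fix letters $\alpha_0,\beta_0$ and put $\imath_0:=\imath(\alpha_0,\beta_0)$. The \emph{phase} of $a$ is
\[
\vartheta(a):=\sum_i\big(\imath(a_i,\beta_0)-\imath_0\big)\bmod\G .
\]
It lies in the closed subgroup $\T$ of $\R/\G$ generated by the possible summands. The group $\T$ is trivial when $d=0$, and also for the binary symmetric channel with uniform input.

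\subsection{Gaussian allocation problem}
In the \emph{Gaussian model}, $J$ is standard Gaussian on $\cH$, the variables $x,y,Y$ are defined from $J$ as above, and $\vartheta$ is independent of $J$ and uniform on $\T$. We write $\E_G$ for its expectation, and $\E_0$ for the expectation conditioned on $Y=0$. The density of $Y$ at $0$ is $p_0$.

Positivity gives $\cH_A\cap\cH_E=\{0\}$. Also, $g_0:=P_AP_E/P-1$ belongs to $\cK$, and
\begin{align}
\kappa:=-\langle g_0,\imath\rangle=D(P\|P_AP_E)+D(P_AP_E\|P)>0 .\label{kappa}
\end{align}
Hence $(x,y,Y)$ is a nondegenerate Gaussian vector, and $V_2>0$. Put
\[
u(y):=\E_G[\one\{Y>0\}|y]=\Phi\big((\sqrt Vz+\langle y,\imath\rangle)/\sqrt{V_2}\big).
\]

An \emph{allocation} consists of finitely many positive numbers $q_j$ with sum one and measurable functions $\pi_j(x,\vartheta)\ge0$ with sum one, such that
\begin{align}
b_j(y):=\frac1{q_j}\E_G[\pi_j(x,\vartheta)\one\{Y\le0\}|y]\le1\quad\text{for all }j,y.\label{load}
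\end{align}
Here $q_j$ is the share of bins in class $j$, $\pi_j$ is the probability of sending a sequence to that class, and $b_j$ is the resulting load. Draw a label $j$ with probability $\pi_j(x,\vartheta)$ and put $\Lambda:=-\log(1-b_j(y))$. Define
\begin{align}
\Gamma(\xi):=\inf_{\text{allocations}}\E_0\big[\Lambda+\psi(\xi+\vartheta+\Lambda)\big],\label{Gamma}
\end{align}
where the integrand is $+\infty$ if $\Lambda=\infty$. When $d=0$, this is the constant $\Gamma=\inf\E_0[\Lambda]$. In all cases $\xi+\Gamma(\xi)$ is increasing, with difference quotients bounded away from zero and infinity.

Let $\Gamma_{\rb}(\xi)$ be the value of the allocation with a single class. For this allocation $\Lambda=-\log u(y)$. Given $Y=0$, it is distributed as
\[
-\log\Phi\big(\sqrt{V_2/V}\,z+\sqrt{V_1/V}\,G\big),
\]
where $G$ is standard Gaussian.

\section{Secure Random Number Generation}\label{S3}
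\subsection{Problem formulation}
For $f:\cA^n\to\{1,\dots,M\}$, put $m:=\log M$ and
\[
w(a,e):=MP^n_{A|E}(a|e),\qquad X:=\log w,\qquad W(s,e):=\sum_{a\in f^{-1}(s)}w(a,e).
\]
Under $\E_Q$, the bin $s$ is uniform and independent of $e\sim P_E^n$. Under $\E_P$, we have $(a,e)\sim P^n$ and $s=f(a)$. The variational distance from an ideal key is $\Delta(f)=\E_Q(W-1)_+$. Define
\[
\Delta_n(M):=\min_f\Delta(f),\qquad \ell_n^\varepsilon:=\max\{\log M:\Delta_n(M)\le\varepsilon\}.
\]
A public random seed only averages $\Delta(f)$, so it does not change these values. Put
\[
\delta_n(m):=\E_P(1-\ee^{-X})_+ ,
\]
and let $H^\varepsilon_{\min}$ be the solution of $\delta_n(m)=\varepsilon$. For large $n$, this is the smooth min-entropy used in \cite{H18}; see \cite{Renes}.

\subsection{Single shot analysis}
For $0\le u\le1$, define
\[
h_u(t):=(1-u\ee^{-t})_+-(1-\ee^{-t})_+ .
\]
This function is convex and nonincreasing in $u$. It satisfies $0\le h_u(t)\le\min(1,\ee^{-t})\one\{t\ge\log u\}$.

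\begin{lemma}\label{Lconv}
For $t\le0$, let $b^{(t)}(s,e):=\sum_{a\in f^{-1}(s)}w\one\{X\le t\}$. Then
\[
\Delta(f)\ge\delta_n(m)+\E_Q(b^{(t)}-1)_++\E_P\big[h_{(1-b^{(t)})_+}(X)\one\{X>t\}\big].
\]
\end{lemma}
\begin{IEEEproof}
With $u=(1-b^{(t)})_+$, we have $(W-1)_+=(b^{(t)}-1)_++(W-b^{(t)}-u)_+$. The last term is at least the sum of $(w-u)_+$ over the sequences in the bin with $X>t$. Take $\E_Q$.
\end{IEEEproof}

A random function $F$ is universal$_2$ if $\Pr\{F(a)=F(a')\}\le1/M$ for $a\ne a'$.

\begin{lemma}\label{Luniv}
Choose $\gamma=\gamma(e)>0$, and put $g(e):=\E_P[(1-\gamma/w)_+|e]$ and $\sigma^2(e):=\gamma\,\E_P[\ee^{-|X-\log\gamma|}|e]$. Every universal$_2$ function satisfies
\[
\E\Delta(F)\le\E_P\big[g+\min\{\sigma^2/(4g),\sigma/2\}\big].
\]
\end{lemma}
\begin{IEEEproof}
Fix $e$ and let $W'$ be the sum of $\min(w,\gamma)$ over the bin. Over $(F,s)$, it has mean $1-g$ and variance at most $\sigma^2$. Also $\E(W-1)_+\le g+\E(W'-\E W'-g)_+$. Use either $(t-g)_+\le t^2/(4g)$ or $\E(W'-\E W')_+\le\sigma/2$.
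\end{IEEEproof}

\begin{lemma}\label{Lbin}
Divide the bins into $k$ classes of sizes $q_jM$. Let $F$ send each $a$ independently to class $j$ with probability $\pi_j(a)$, and then to a uniform bin of that class. For $0<t\le1$, put
\begin{align*}
u_j(e)&:=1-q_j^{-1}\E_P[\pi_j\one\{w\le t\}|e],\qquad \bar u_j:=(u_j)_+,\\
v_j(e)&:=q_j^{-1}\E_P[\pi_j\min(1,\bar u_j/w)\one\{w>t\}|e].
\end{align*}
Then, with $0/0=0$,
\begin{align*}
&\Big|\E\Delta(F)-\delta_n(m)-\sum_j\E_P[\pi_jh_{\bar u_j}(X)\one\{w>t\}]\Big|\\
&\qquad\le\sqrt{kt}+\sum_jq_j\E_P\big[(-u_j)_++\min(v_j,v_j^2/\bar u_j)\big].
\end{align*}
\end{lemma}
\begin{IEEEproof}
Fix $e$ and a bin of class $j$. Write $W=W_0+W_1$, where $W_0$ collects the weights $w\le t$. It has mean $1-u_j$ and variance at most $t/q_j$. Hence, with error at most $\sqrt{t/q_j}$, the value $\E(W-1)_+$ equals
\[
\E(W_1-u_j)_+=(-u_j)_++\E W_1-\bar u_j+\E(\bar u_j-W_1)_+ .
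\]
For $t_a\ge0$, we have $1-\sum_a\min(t_a,1)\le(1-\sum_at_a)_+\le\prod_a(1-t_a)_+$. If $\bar u_j>0$, independence therefore gives
\[
\bar u_j-v_j\le\E(\bar u_j-W_1)_+\le\bar u_j\ee^{-v_j/\bar u_j}\le\bar u_j-v_j+\min(v_j,v_j^2/\bar u_j).
\]
The outer bounds also hold if $\bar u_j=0$. Finally, $q_j(\E W_1-v_j)=\E_P[\pi_j(1-\bar u_j/w)_+\one\{w>t\}|e]$. Average over the classes and $e$.
\end{IEEEproof}

\subsection{Semi-finite block-length analysis}
\begin{theorem}\label{T1}
For every finite source with $V>0$ and every $\varepsilon\in(0,1)$,
\[
\ell_n^\varepsilon=nH+\sqrt{nV}\,\Phi^{-1}(\varepsilon)+O(1).
\]
Moreover, there is $C=C(P,\varepsilon)$ such that, for large $n$, every universal$_2$ function with $\log M\le a_n-C$ satisfies $\E\Delta(F)\le\varepsilon$.
\end{theorem}

\begin{theorem}\label{T2}
Let $P$ be positive full-rank and $\varepsilon\in(0,1)$. If $m=\log M=a_n+O(1)$, then
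\begin{align}
\Delta_n(M)=\varepsilon+\frac{p_0}{\sqrt n}\big(m-a_n+\Gamma(m+n\imath_0)+o(1)\big).\label{main}
\end{align}
Consequently $\ell_n^\varepsilon=m_n+o(1)$, where $m_n$ is the unique solution of $m+\Gamma(m+n\imath_0)=a_n$. In particular, if $d=0$,
\begin{align}
\ell_n^\varepsilon=nH+\sqrt{nV}z+\frac{\mu_3}{6V}(z^2-1)+1-\Gamma+o(1).
\end{align}
The mean distance of uniform random binning is given by \eqref{main} with $\Gamma_{\rb}$ in place of $\Gamma$.
\end{theorem}

The next theorem evaluates the allocation problem in several cases. We call $P$ \emph{balanced} if $\E[\imath-\E[\imath|E]\,|A]=0$.

\begin{theorem}\label{T3}
Let $P$ be positive full-rank and $\varepsilon\in(0,1)$.

(a) We have $\Gamma=\Gamma_{\rb}$ if $P$ is balanced and $\T$ is trivial. The same holds if $\beta\mapsto H(A|E=\beta)$ is not a linear combination of the functions $P_{A|E}(\alpha|\cdot)$.

(b) Suppose that $d=0$ and $V_1=0$. Then $\Gamma_{\rb}=\log(1/\varepsilon)$, and $\Gamma<\Gamma_{\rb}$ if and only if $P$ is not balanced.

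(c) Let $A=E\oplus N$, where $E$ and $N$ are independent bits with means $p_E\in(0,1)$ and $p_N\in(0,\frac12)$. Then $H_{\min}^\varepsilon$ does not depend on $p_E$. If $p_E=\frac12$,
\begin{align}
\ell_n^\varepsilon=H_{\min}^\varepsilon-\log(1/\varepsilon)+o(1).\label{bsc}
\end{align}
In contrast, for fixed $p_N$, we have $\lim_{p_E\to0}\limsup_{n\to\infty}(H_{\min}^\varepsilon-\ell_n^\varepsilon)=0$.
\end{theorem}

In (c), uniform random binning loses $\log(1/\varepsilon)$ for every $p_E$. Type-dependent binning can thus recover almost the whole loss.

\subsection{Numerical comparison}
Consider the example of \cite{H18}, with $p_E=\frac12$, $p_N=0.11$, $\varepsilon=10^{-3}$, and $n=3000$. We drop the vanishing remainders in all expansions. The bounds \eqref{old} place $\ell_n^\varepsilon-a_n$ between $-10.37$ and $1.39$ nats, and this interval widens with $n$. Theorems \ref{T2} and \ref{T3} give a single value. As $n$ varies, it oscillates through $\psi$ between about $-7.08$ and $-6.57$ nats.

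\section{Edgeworth Expansion and Local Limits}\label{S4}
\subsection{Standard estimates}
Hoeffding's inequality gives $P^n\{|J|>t\}\le C\ee^{-t^2/C}$. The Berry--Esseen theorem gives
\begin{align}
\sup_t\Pr\{t\le X\le t+1\}\le C/\sqrt n .\label{AC}
\end{align}
This also holds given $e$, if $V_2>0$ and $|y|\le n^{1/4}$. For a positive full-rank source, it holds given $a$ if $|x|\le n^{1/4}$. Splitting at $|J|=n^{1/4}$ shows that, for fixed $R$,
\begin{align}
\sqrt n\,\E_P[|\hat P-P|\one\{|X|\le R\}]\to0 .\label{AC2}
\end{align}
Let $T$ be an independent exponential variable with mean one. Then $\delta_n(m)=\Pr\{X\ge T\}$. Hence, uniformly in $m$,
\begin{align}
\delta_n(m)=\Phi\big((m-nH)/\sqrt{nV}\big)+O(n^{-1/2}).\label{BE}
\end{align}

In the rest of this section, $P$ is positive full-rank and $m=a_n+O(1)$. Thus $X=\sqrt nY+O(1)$. With $\xi_n:=m+n\imath_0$, we have $X\equiv\xi_n+\vartheta(a)\bmod\G$.

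We use the following form of the Edgeworth expansion \cite[Section XVI.4]{Feller}. A standardized sum of $n$ i.i.d.\ bounded variables with skewness $\varsigma$ has distribution function
\[
\Phi(t)-\frac{\varsigma(t^2-1)\varphi(t)}{6\sqrt n}+o(n^{-1/2}).
\]
The error is uniform over all $t$ in the non-lattice case, and over the midpoints of the lattice in the lattice case. It follows that
\begin{align}
\delta_n(m)=\varepsilon+\frac{p_0}{\sqrt n}\big(m-a_n+\E_G\psi(\xi_n+\vartheta)+o(1)\big).\label{edge}
\end{align}
Indeed, for $d>0$, rounding $t$ to the midpoint of its cell of $d\mathbb Z$ adds $S_d(t):=d/2-(t\bmod d)$, and $\psi(t)=\E S_d(t-T)$. If $\T$ has $l$ elements, then $\imath$ has span $d/l$ and $\E_GS_d(t+\vartheta)=S_{d/l}(t)$. If $\T$ is infinite or $d=0$, then $\imath$ is non-lattice and $\E_G\psi(\xi_n+\vartheta)=0$. In each case, expand around $z$ and average over $T$.

\begin{remark}
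For non-lattice $\imath$, \eqref{edge} reproduces the constant $F_1^\varepsilon$ of \cite{H18}. For lattice $\imath$, the periodic correction is necessary, and it does not appear in that paper's formula.
\end{remark}

Let $\lambda_\xi$ be Lebesgue measure if $d=0$, and $d$ times counting measure on $\xi+d\mathbb Z$ otherwise. Since $h_{\ee^{-\Lambda}}(t)=\Pr\{T-\Lambda\le t<T\}$, we have
\begin{align}
\lambda_\xi(h_{\ee^{-\Lambda}})=\Lambda+\psi(\xi+\Lambda)-\psi(\xi).\label{cost}
\end{align}

Under $P^n$, the pair $(J,\vartheta)$ converges in law to the Gaussian model. This follows from characteristic functions, because a nontrivial character of $\T$, applied to a one-letter phase, has mean of modulus less than one. We pass to subsequences freely, and assume that $\xi_n\to\xi$ in $\R/\G$.

\subsection{Noise operators}
Fix a sequence of functions $f$. For a function $F(a,e)$, put
\[
B_F(s,e):=\sum_{a\in f^{-1}(s)}w(a,e)F(a,e).
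\]
Then $\E_Q[\phi B_F]=\E_P[\phi F]$ for every $\phi(s,e)$, and $\|B_F\|_1\le\E_P|F|$. Here and below, $\|\cdot\|_1$ refers to $Q$.

Let $D$ be a real $\cE\times\cE$ matrix with $D1=0$. Let $D_i$ act on $e_i$, and put $\cD:=n^{-1/2}\sum_iD_i$. Define
\[
g_D(\alpha,\beta):=\frac{(DP_{A|E}(\alpha|\cdot))(\beta)}{P_{A|E}(\alpha|\beta)},\qquad
\eta_D:=\frac{P_ED}{P_E},\qquad r_{i\beta}:=\frac{P_{A|E}(a_i|\beta)}{P_{A|E}(a_i|e_i)} .
\]
Then $\E[g_D|E]=0$, $\eta_D\in\cH_E$, and $\eta_D-g_D\perp\cH_A$. Direct calculation gives $\cD B_F=B_{F'}$, where
\begin{align}
F'=\langle J,g_D\rangle F+\frac1{\sqrt n}\sum_{i,\beta}D(e_i,\beta)r_{i\beta}\big(F(a,e^{i\beta})-F(a,e)\big).\label{prod}
\end{align}
Suppose that $F=F(J,\vartheta)$ has bounded first and second derivatives in $J$. For $t\in\cH$, the $P$-mean of $\sum_\beta D(e_i,\beta)r_{i\beta}(t(a_i,\beta)-t(a_i,e_i))$ is $\langle\eta_D-g_D,t\rangle$. Taylor's formula therefore gives
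\begin{align}
\E_P|F'-\cL_DF|\to0,\qquad \cL_DF:=\langle J,g_D\rangle F+\partial_{\eta_D-g_D}F .\label{gen}
\end{align}

The matrix $D_0(\beta,\beta'):=P_E(\beta')-\one\{\beta=\beta'\}$ has $g_{D_0}=g_0$ and $\eta_{D_0}=0$. Let $\cD_0$ be the corresponding operator. Then $T_t:=\exp(t\cD_0)$ resamples each letter from $P_E$ with probability $1-\ee^{-t/\sqrt n}$. It is self-adjoint under $Q$ and contracts $\|\cdot\|_1$. Put $\bar T_\tau:=\tau^{-1}\int_\tau^{2\tau}T_t\,dt$. Then
\begin{align}
\|\bar T_\tau B-B\|_1\le2\tau\|\cD_0B\|_1 .\label{move}
\end{align}

Let $\osc_i\phi:=\max_\beta\phi(s,e^{i\beta})-\min_\beta\phi(s,e^{i\beta})$. A sequence of $[0,1]$-valued functions $\phi(s,e)$ is \emph{tame} if, at every point,
\begin{align}
\sum_i(\osc_i\phi)^2\le C\sqrt n,\qquad|\cD_0\phi|\le C .\label{tame}
\end{align}
This implies $\sum_i\osc_i\phi\le Cn^{3/4}$. By Taylor's formula, $\Psi(\phi)$ is also tame for every smooth $\Psi:[0,1]\to[0,1]$.

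\begin{lemma}\label{Ltame}
For fixed $\tau>0$ and any $[0,1]$-valued $\phi_0$, the function $\bar T_\tau\phi_0$ is tame.
\end{lemma}
\begin{IEEEproof}
The second bound follows from $\cD_0\bar T_\tau=(T_{2\tau}-T_\tau)/\tau$. The first is the usual reverse Poincar\'e inequality. Let $\bigotimes_i\nu_i$ be the law of the output $e'$ of $T_t$ started at $e$. Then $T_t\phi_0(s,e^{i\beta})-T_t\phi_0(s,e)$ is the mean of $\phi_0(s,e')$ times
\[
\ee^{-t/\sqrt n}\big(\one\{e_i'=\beta\}-\one\{e_i'=e_i\}\big)/\nu_i(e_i').
\]
For fixed $\beta$, these $n$ variables are independent and centered, with variances at most $C\sqrt n/t$. Apply Bessel's inequality and average over $t$.
\end{IEEEproof}

\subsection{A weighted local limit theorem}
Let $\phi(s,e)$ be any sequence of $[0,1]$-valued functions. Along a subsequence, there is $\theta(J,\vartheta)\in[0,1]$ such that $\E_P[\phi F]\to\E_G[\theta F]$ for all bounded, almost everywhere continuous $F(J,\vartheta)$. We call $\theta$ the \emph{profile} of $\phi$. The next lemma passes from $X$ of order $-\sqrt n$ to $X$ of order one.

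\begin{lemma}\label{Llocal}
Let $\phi$ be tame. Suppose that its profile agrees on $\{Y<0\}$ with a function $\theta(x,y,\vartheta)$. Then, for continuous compactly supported $\omega(x,y,\vartheta)$ and $k$,
\begin{align}
\sqrt n\,\E_P[\phi\,\omega\,k(X)]\to p_0\E_0[\theta\,\omega\,\lambda_{\xi+\vartheta}(k)].\label{local}
\end{align}
In particular, this holds for $\phi=\theta=1$.
\end{lemma}
\begin{IEEEproof}
By \eqref{AC}, the measures $\sqrt n\,\E_P[\phi\one\{(x,y,\vartheta,X)\in\cdot\}]$ are locally bounded. Let $\nu$ be a vague limit point. It is carried by $\{X\equiv\xi+\vartheta\}$. To identify it, we may take $\omega$ smooth in $(x,y)$.

Fix $\alpha,\beta,\beta'$. Choose $i$ uniformly and condition $P^n$ on $(a_i,e_i)=(\alpha,\beta)$. The resulting law of $(a,e)$ has density $\hat P(\alpha,\beta)/P(\alpha,\beta)$ with respect to $P^n$. By \eqref{AC2}, it gives the same limit $\nu$. Replacing $e_i$ by $\beta'$ turns it into the corresponding law for $(\alpha,\beta')$. This replacement shifts $X$ by $\imath(\alpha,\beta')-\imath(\alpha,\beta)$. It changes $\phi\omega$ by $O(n^{-1/4})$ on average over $i$, uniformly in $(a,e)$. Hence $\nu$ is invariant under shifts of $X$ by $\G$.

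Let $\zeta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-2]$ and to $1$ on $[-1,\infty)$. Put
\[
k_0(t):=\sum_{\alpha,\beta,\beta'}P_E(\beta)P(\alpha,\beta')\big[\zeta(t+\imath(\alpha,\beta')-\imath(\alpha,\beta))-\zeta(t)\big].
\]
This function has compact support. By \eqref{kappa}, $\lambda_t(k_0)=\kappa$ for every $t$. Invariance and Fubini's theorem give
\begin{align}
\kappa\,\nu(\omega k)=\nu\big(\omega\,\lambda_{\xi+\vartheta}(k)\,k_0\big).\label{haar}
\end{align}
It therefore suffices to prove \eqref{local} for $k=k_0$.

Fix $0<\eta<1$ and take $F=\omega\cdot(\zeta(X/(\eta\sqrt n))-\zeta(X))$ and $D=D_0$ in \eqref{prod}. Since $g_0\in\cK$, we have $\partial_{g_0}\omega=0$. Products of an increment of $\omega$ and an increment of $\zeta(X)$ contribute at most $C\one\{|X|\le C\}$. Thus \eqref{AC}, \eqref{AC2}, and the expansion leading to \eqref{gen} give
\[
F'=\langle J,g_0\rangle F+\kappa\,\omega\,\eta^{-1}\zeta'(Y/\eta)-\sqrt n\,\omega\,k_0(X)+o(1)
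\]
in $L^1(P^n)$. Now $P^n\{F\ne0\}\le C\eta+o(1)$. So the first term has $L^1$ norm $O(\sqrt\eta)+o(1)$. Tameness gives $\E_P[\phi F']=\E_P[F\cD_0\phi]=O(\eta)+o(1)$. Hence
\[
\nu(\omega k_0)=\kappa\,\E_G[\theta\,\omega\,\eta^{-1}\zeta'(Y/\eta)]+O(\sqrt\eta).
\]
The conditional density of $Y$ given $(x,y)$ is bounded and continuous. Letting $\eta\to0$ gives $\nu(\omega k_0)=\kappa p_0\E_0[\theta\omega]$.
\end{IEEEproof}

\section{Proof of Theorem \ref{T1}}\label{S5}
Lemma \ref{Lconv} and \eqref{BE} give $\ell_n^\varepsilon\le H_{\min}^\varepsilon=a_n+O(1)$. We claim that, uniformly over $|m-a_n|\le\sqrt n$ and all universal$_2$ functions,
\begin{align}
\E\Delta(F)\le\delta_n(m)+C/\sqrt n .\label{third}
\end{align}

If $V_2=0$, then $X$ is almost surely a function of $e$. Lemma \ref{Luniv} with $\gamma=1$ bounds the excess by $\frac12\E_P\ee^{-|X|/2}$. This is $O(n^{-1/2})$ by \eqref{AC}.

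Let $V_2>0$. Sequences with $|y|>n^{1/4}$ contribute $o(n^{-1/2})$. Put $g_1(e):=\E_P[(1-1/w)_+|e]$ and choose $\gamma:=\max(g_1,1/n)$. The conditional form of \eqref{AC} gives
\[
g_1\le g\le g_1+C(1+\log(1/\gamma))/\sqrt n,\qquad\sigma^2\le C\gamma/\sqrt n .
\]
The minimum in Lemma \ref{Luniv} is therefore $O(n^{-1/2})$, whether $\gamma=g_1$ or $\gamma=1/n$. For $|y|\le(\log n)^{1/4}$ and large $n$, the Berry--Esseen theorem gives $g_1\ge\ee^{-C(1+|y|^2)}$. The remaining sequences have probability $o(1/\log n)$ and satisfy $\log(1/\gamma)\le\log n$. Thus $\E_P\log(1/\gamma)=O(1)$, which proves \eqref{third}.

By \eqref{BE} and \eqref{third}, we have $\E\Delta(F)\le\varepsilon$ for $a_n-\sqrt n\le m\le a_n-C$ when $C$ is large enough. For smaller $m$, the choice $\gamma=1/n$ gives $\E\Delta(F)\le\delta_n(m+\log n)+n^{-1/2}<\varepsilon$ for large $n$. Since $H>0$, rounding $M$ to an integer has a negligible effect.\hfill$\square$

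\section{Proof of Theorem \ref{T2}}\label{S6}
Let $m=a_n+O(1)$, and take a subsequence with $\xi_n\to\xi$. By \eqref{edge}, \eqref{cost}, and the continuity of $\Gamma$, formula \eqref{main} follows from
\begin{align}
\sqrt n\big(\Delta_n(M)-\delta_n(m)\big)\to p_0\inf_{\text{allocations}}\E_0\big[\lambda_{\xi+\vartheta}(h_{1-b_j(y)})\big].\label{goal}
\end{align}
We call the expectation on the right the \emph{cost} of the allocation.

We will twice use the following operation. For small $\delta>0$, replace $\pi_j$ by $(1-\delta)\pi_j+\delta q_j$. Then $1-b_j$ becomes
\begin{align}
(1-\delta)(1-b_j)+\delta u(y).\label{mix}
\end{align}
The function \eqref{cost} is increasing and Lipschitz in $\Lambda$, and $\log(1/u(y))\le C(1+|y|^2)$. So this mixing raises the cost by at most $C\delta\log(1/\delta)$.

\subsection{Direct part}
Fix an allocation. By mixing, we may assume that $1-b_j\ge\delta u$ for some $\delta>0$.

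We first randomize the type and the phase. Fix $\eta>0$. The phase, viewed as a function of letter counts, extends to a homomorphism on $\mathbb Z^{\cA}$. The vectors with sum zero have dense image in $\T$. Draw $\vartheta'$ uniformly from $\T$. Choose a vector $N$ with sum zero, from a fixed finite set, so that $\vartheta(N)$ is within $\eta$ of $\vartheta'$. Add $N$ to column $\beta_0$ of the matrix of joint counts of $(a,e)$. Next add independent uniform variables on $[-\frac12,\frac12]$ to the entries outside row $\alpha_0$, and adjust row $\alpha_0$ to preserve the column sums. Let $\tilde J$ be the resulting normalized type, let $\tilde x$ be its projection on $\cH_A$, and put
\[
\tilde\vartheta:=\vartheta(a)+\vartheta(N)-\vartheta' .
\]
Then $|\tilde J-J|\le C/\sqrt n$, and $\tilde\vartheta$ is within $\eta$ of $\vartheta(a)$. The pair $(\tilde x,\tilde\vartheta)$ depends only on $a$ and the added randomness.

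Given $e$, the columns of counts are independent multinomial vectors. A multinomial vector with $l$ trials and fixed positive probabilities, perturbed by such uniform variables, is within variational distance $O(l^{-1/2})$ of the Gaussian law with the multinomial mean and covariance \cite{Ouimet}. A bounded shift of the counts changes that Gaussian law by $O(n^{-1/2})$. Its normalized covariance differs from that of the Gaussian model by $O(|y|/\sqrt n)$. Hence, given $\vartheta'$ and $e$ with $|y|\le n^{1/4}$, the law of $\tilde J$ is within $C(1+|y|)/\sqrt n$ of the Gaussian law of $J$ given $y$. Moreover, $\vartheta(a)+\vartheta(N)$ is a function of $\tilde J$, and $\vartheta'$ is uniform. So, given $e$, the same bound holds between $(\tilde J,\tilde\vartheta)$ and the Gaussian model given $y$.

Apply Lemma \ref{Lbin} with $t=n^{-2}$ and $\pi_j(a):=\E[\pi_j(\tilde x,\tilde\vartheta)|a]$. Rounding $q_jM$ causes exponentially small errors. For large $n$, the event $w\le t$ implies $Y(\tilde J)\le0$. Together with \eqref{AC}, this gives, for $|y|\le n^{1/4}$,
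\begin{align}
-\frac{C(1+|y|)}{\sqrt n}\le u_j-(1-b_j(y))\le\frac{C(\log n+|y|)}{\sqrt n},\qquad v_j\le\frac{C\log n}{\sqrt n}.\label{uj}
\end{align}
By uniform integrability of $|y|$,
\[
\sqrt n\,\E_P(-u_j)_+\le\E_P\big(C(1+|y|)-\sqrt n\,\delta u(y)\big)_++o(1)\to0 .
\]
In the other terms of Lemma \ref{Lbin}, the range $|y|>(\log n)^{1/4}$ contributes $o(n^{-1/2})$, by \eqref{AC} and Hoeffding's inequality. On the complementary range, $1-b_j\ge n^{-o(1)}$. There \eqref{uj} gives $v_j^2/\bar u_j\le n^{-1+o(1)}$ and $\bar u_j/(1-b_j)\to1$ uniformly. Since $|h_u(t)-h_{u'}(t)|\le|\log(u/u')|\min(1,\ee^{-t})$, and the last ratio is $1+O(n^{-1/4})$, we obtain
\begin{align}
\sqrt n\big(\E\Delta(F)-\delta_n(m)\big)=\sum_j\sqrt n\,\E\big[\pi_j(\tilde x,\tilde\vartheta)h_{1-b_j(y)}(X)\one\{|y|\le(\log n)^{1/4}\}\big]+o(1).\label{dir}
\end{align}

On this range, $\sqrt n\,\E_P[h_{1-b_j}(X)|e]\le C(1+|y|^2)$. We may therefore insert a continuous compactly supported cutoff in $(y,X)$, with an arbitrarily small error independent of $\eta$. Next replace $\pi_j$ by a continuous compactly supported function $\pi_j'$. By \eqref{AC} given $a$ and the Gaussian approximation above, the error is at most $C\E_G|\pi_j-\pi_j'|+o(1)$, which can be made arbitrarily small. Finally take $\eta$ small, replace $(\tilde x,\tilde\vartheta)$ by $(x,\vartheta)$, and apply Lemma \ref{Llocal} with $\phi=1$. That lemma extends from products to all continuous compactly supported functions by uniform approximation.

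Thus all limit points of \eqref{dir} can be brought arbitrarily close to $p_0$ times the cost. This proves the upper bound in \eqref{goal}. For the allocation with one class, no mixing is needed and $F$ is uniform random binning for every $\eta$. This proves the last assertion of the theorem.

\subsection{Converse part: the light sequences in a bin}
Let $f$ attain $\Delta_n(M)$, and put $b:=B_{\one\{X\le0\}}$. We call a sequence with $X\le0$ light. Lemma \ref{Lconv} and \eqref{third} give
\begin{align}
\E_Q(b-1)_+=O(n^{-1/2}).\label{over}
\end{align}
We first show that a load which so rarely exceeds one cannot grow quickly in any direction.

\begin{lemma}\label{Lrigid}
Fix $\eta,R>0$ and let $\Omega:=\{X\le-\eta\sqrt n,\ |J|\le R\}$. Let $c_{i\beta}(s,e)\in[0,1]$ satisfy $\sum_{i,\beta}c_{i\beta}^2\le C\sqrt n$. Put $Z:=n^{-1/2}\sum_{i,\beta}c_{i\beta}(r_{i\beta}-1)$. Then $\E_P[\one_\Omega Z_+]\to0$.
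\end{lemma}
\begin{IEEEproof}
Fix $(s,e)$. We may set $c_{ie_i}=0$. We have $\sum c_{i\beta}\le Cn^{3/4}$ and $|Z|\le Cn^{1/4}$. Let $\mathsf w$ be the measure with weights $w(a,e)$ on $\{a\in f^{-1}(s):(a,e)\in\Omega\}$. All estimates below are uniform in $(s,e)$ and in such $a$.

Let $\nu$ be the law of the sequence $e'$ obtained by resampling each letter of $e$ from $P_E$ with probability $\tau/\sqrt n$. For fixed $K\ge1$, let $\nu'$ be the product law that moves an additional mass $Kc_{i\beta}/\sqrt n$ from $e_i$ to $\beta$ in coordinate $i$. Let $\nu_a$ and $\nu_a'$ be the probability laws proportional to $w(a,\cdot)\nu$ and $w(a,\cdot)\nu'$. They are product laws. Under each, the mean number of changed letters is at most $C\tau\sqrt n+CKn^{1/4}$.

Let $L$ bound the change of $X$ caused by one letter, and let $\mathcal N$ be the event that at most $\eta\sqrt n/L$ letters change. Fix $\tau$ so small that $\nu_a(\mathcal N),\nu_a'(\mathcal N)\ge3/4$ for large $n$. The constants below may depend on $\tau$, but not on $K$. On $\mathcal N$, every $a$ charged by $\mathsf w$ is light at $e'$. Also, since $|J|\le R$,
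\[
\nu[w(a,\cdot)]=w(a,e)\prod_i\big(1+\tau g_0(a_i,e_i)/\sqrt n\big)\ge w(a,e)/C .
\]
Hence every function $t(e')$ with $0\le t\le t_0$ satisfies
\begin{align}
\int\nu_a[t\one_{\mathcal N}]\,\mathsf w(da)\le C\nu[t\,b(s,\cdot)]\le C(\nu[t]+t_0\epsilon),\label{dom}
\end{align}
where $\epsilon:=\nu[(b(s,\cdot)-1)_+]$. Resampling preserves $Q$, so $\E_Q\epsilon=O(n^{-1/2})$ by \eqref{over}.

First consider $U:=\sum_ic_{ie_i'}/P_E(e_i')$. Its variances under $\nu$ and $\nu_a$ are bounded, and $\nu_a[U]-\nu[U]=\tau Z+O(n^{-1/4})$. Use $t=\one\{U-\nu[U]\ge\tau l/2\}$ in \eqref{dom}. Chebyshev's inequality gives, for all $l$ above a constant,
\begin{align}
\mathsf w\{Z\ge l\}\le C(l^{-2}+\epsilon).\label{tail1}
\end{align}

Next consider $\Upsilon:=d\nu'/d\nu=\prod_i\Upsilon_i$. Expanding each factor gives
\[
\nu_a[\Upsilon]=\frac{\nu'[w(a,\cdot)]}{\nu[w(a,\cdot)]}=\exp\big(KZ+O(Kn^{-1/4}+K^2n^{-1/2})\big).
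\]
The variance of $\Upsilon_i$ under $\nu_a$ is at most $CK^2\sum_\beta c_{i\beta}^2/\sqrt n$. Therefore
\[
\nu_a'[\Upsilon]=\nu_a[\Upsilon^2]/\nu_a[\Upsilon]\le\exp(KZ+CK^2+o(1)).
\]
Put $t_0:=8\exp(Kl+CK^2)$ and $t:=\Upsilon\one\{\Upsilon\le t_0\}$. If $Z\le l$, Markov's inequality gives
\[
\nu_a[t\one_{\mathcal N}]=\nu_a[\Upsilon]\,\nu_a'(\{\Upsilon\le t_0\}\cap\mathcal N)\ge\tfrac12\nu_a[\Upsilon].
\]
Since $\nu[t]\le1$, \eqref{dom} yields $\mathsf w\{\delta\le Z\le l\}\le C\ee^{-K\delta}(1+t_0\epsilon)$ for every $\delta>0$. Integrating \eqref{tail1} up to $Cn^{1/4}$, we obtain
\[
\int Z_+\,d\mathsf w\le\delta W+Cl\ee^{-K\delta}(1+t_0\epsilon)+C/l+Cn^{1/4}\epsilon .
\]
Take $\E_Q$. Then let $n\to\infty$, $K\to\infty$, $l\to\infty$, and $\delta\to0$, in this order.
\end{IEEEproof}

\begin{lemma}\label{Lflat}
Every profile agrees on $\{Y<0\}$ with a function of $(x,y,\vartheta)$. Consequently, $\|B_F\|_1\to0$ for every bounded, almost everywhere continuous $F(J,\vartheta)$ that vanishes on $\{Y>0\}$ and satisfies $\E_G[F|x,y,\vartheta]=0$.
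\end{lemma}
\begin{IEEEproof}
Let $g\in\cK$. The functions $P_{A|E}(\alpha|\cdot)$ are linearly independent. So there is a matrix $D$ that maps each of them to $P_{A|E}(\alpha|\cdot)g(\alpha,\cdot)$ and vanishes on a complement of their span. The relations $\E[g|E]=0$ and $\E[g|A]=0$ give $D1=0$ and $P_ED=0$. Also $g_D=g$.

Let $F(J,\vartheta)\ge0$ be smooth with compact support in $\{Y<0\}$, and let $\phi$ be tame. With the other coordinates fixed, the mean of $\phi D_iB_F$ is unchanged when constants are added to $\phi$ or $B_F$. The letter minimizing $B_F$ has probability at least $\min P_E$. Hence
\[
|\E_Q[\phi\,\cD B_F]|\le\frac C{\sqrt n}\sum_i\E_Q[\osc_i\phi\,\osc_iB_F]\le\frac C{\sqrt n}\sum_{i,\beta}\E_Q\big[c_{i\beta}\big(B_F(s,e^{i\beta})-B_F(s,e)\big)\big],
\]
where $c_{i\beta}:=\osc_i\phi\cdot\one\{B_F(s,e^{i\beta})>B_F(s,e)\}$. The difference in the last expression equals $B_{F\cdot(r_{i\beta}-1)}+O(W/\sqrt n)$. So the right side is $C\E_P[FZ]+O(n^{-1/4})$. Lemma \ref{Lrigid} and \eqref{gen} give
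\begin{align}
\E_P[\phi\,\cL_DF]\to0 .\label{stein}
\end{align}

For an arbitrary $[0,1]$-valued $\phi$, apply this to $\bar T_\tau\phi$, which is tame by Lemma \ref{Ltame}. By \eqref{gen} and \eqref{move}, the replacement changes the left side of \eqref{stein} by at most $C\tau$. Thus \eqref{stein} holds for every $\phi$.

Every profile $\theta$ therefore satisfies $\E_G[\theta\,(\langle J,g\rangle F-\partial_gF)]=0$. This says that $\partial_g\theta=0$ on $\{Y<0\}$ in the sense of distributions, for all $g\in\cK$. The sections of this half-space at fixed $(x,y)$ are convex, so the first assertion follows. For the second, apply the first to $\phi=\one\{B_F>0\}$ and $\phi=\one\{B_F<0\}$.
\end{IEEEproof}

\subsection{Converse part: the limiting allocation}
Let $\mu_n(s,e)$ be the measure on $\cH_A\times\T$ that puts mass $w(a,e)$ at $(x(a),\vartheta(a))$ for each light $a\in f^{-1}(s)$. Its total mass is $b$. The mean measures are tight and have mass at most one. So, along a subsequence, $(\mu_n,y)$ converges in law under $Q$ to a pair $(\mu,y)$. By \eqref{over}, $b$ is uniformly integrable and $\mu$ has mass at most one.

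Write $\gamma$ for the densities in the Gaussian model. Define the smooth positive function $K$ and the random measure $\rho$ by
\[
K(x,y):=\frac{\gamma(x,y)}{\gamma(x)\gamma(y)}\E_G[\one\{Y\le0\}|x,y],\qquad\rho:=\frac{\mu}{K(\cdot,y)} .
\]
For bounded continuous $\chi(x,\vartheta,y)$, we have $\E[\mu(\chi)]=\E_G[\chi\one\{Y\le0\}]$. Hence $\E[\rho|y]$ is the law of $(x,\vartheta)$ in the Gaussian model.

\begin{lemma}\label{Lind}
The random measure $\rho$ is independent of $y$.
\end{lemma}
\begin{IEEEproof}
Take smooth compactly supported functions $\chi(x,\vartheta)$, $\omega(y)\ge0$, and $\omega_1(y)$, with $\omega_1=1$ near the support of $\omega$. Let $J_\cK$ be the projection of $J$ on $\cK$. By \eqref{kappa}, there is a smooth compactly supported $\zeta(J_\cK)$ with $\E_G\zeta=1$ such that
\[
F:=\chi(x,\vartheta)\,\omega_1(y)\,\zeta(J_\cK)\,\frac{\gamma(x)\gamma(y)}{\gamma(x,y)}
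\]
is supported in $\{Y<0\}$. Lemma \ref{Lflat} gives $\|B_F-\omega_1\mu_n(\chi/K)\|_1\to0$.

Given $\eta\in\cH_E$, put $D(\beta,\beta'):=P_E(\beta')(c+\eta(\beta'))-c\one\{\beta=\beta'\}$. Take $c$ so large that the off-diagonal entries are nonnegative. Then $D1=0$ and $\eta_D=\eta$. Use $(x,y,J_\cK)$ as coordinates. The ratio $\gamma(J)/\gamma(y)$ is proportional to $\exp(-|J-y|^2/2)$, so
\[
\frac{\gamma(J)}{\gamma(y)}\cL_DF=\partial_{\eta-g_D}\big[\chi\,\gamma(x)\,\omega_1\,\zeta\,\gamma(J_\cK)\big].
\]
The direction $\eta-g_D$ leaves $x$ fixed. On the support of $\omega$, the right side therefore integrates to zero over $J_\cK$. By \eqref{gen} and Lemma \ref{Lflat}, $\|\omega\,\cD B_F\|_1\to0$.

Let $\Psi(t)=(t-t_1)_+$ for some $t_1\in\R$. Since $\Psi$ is convex and the off-diagonal entries of $D$ are nonnegative, $\cD\Psi(B_F)\ge-|\cD B_F|$. Taylor's formula shows that the adjoint of $\cD$ under $Q$ satisfies $\cD^*\omega=\langle\eta,y\rangle\omega-\partial_\eta\omega+O(n^{-1/2})$ uniformly. Passing to the limit gives
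\[
\E\big[\Psi(\rho(\chi))\,(\langle\eta,y\rangle\omega-\partial_\eta\omega)\big]\ge0 .
\]
The same inequality holds for $-\eta$, so it is an equality. As $y$ is standard Gaussian, $\E[\Psi(\rho(\chi))|y]$ is constant. Varying $t_1$ shows that $\rho(\chi)$ is independent of $y$. The test functions $\chi$ form a vector space that determines $\rho$, so characteristic functions give the assertion.
\end{IEEEproof}

Let $q$ be the law of $\rho$. We adjoin $\rho$ to the Gaussian model as a label. Let $(\rho,x,\vartheta)$ have law $q(d\rho)\rho(dx,d\vartheta)$, and let $\rho$ be conditionally independent of $J$ given $(x,\vartheta)$. The load of this label is
\[
b_\infty:=\int K(x',y)\,\rho(dx',d\vartheta')\le1\quad\text{almost surely}.
\]
By Lemma \ref{Lind}, for continuous $\Psi$ and bounded continuous $\chi(x,\vartheta,y)$,
\begin{align}
\E_P[\Psi(\min(b,1))\,\chi\one\{X\le0\}]\to\E_G[\Psi(b_\infty)\,\chi\one\{Y\le0\}].\label{prof}
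\end{align}

\subsection{Converse part: the load near the threshold}
The sequences with $X=O(1)$ have probability $O(n^{-1/2})$, so \eqref{prof} does not control the load that they meet. We bound that load pointwise from below by a tame function.

Put $b^\circ:=B_{\one\{X\le-n^{1/4}\}}$ and $G_0:=\langle J,g_0\rangle$. Let $L$ bound the change of both $X$ and $\sqrt nG_0$ caused by one letter. For $0<\tau<1$, define
\[
\tilde b:=B_{\one\{X\le-4L\tau\sqrt n,\ G_0\le\tau^{-1/2}\}},\qquad\phi_\tau:=\bar T_\tau\min(\tilde b,1).
\]
The function $\phi_\tau$ is tame. By \eqref{AC} and Chebyshev's inequality, $\|\tilde b-b\|_1\le C\tau+o(1)$. By \eqref{AC} and \eqref{prod}, $\|\cD_0b\|_1\le C$. Hence \eqref{move} and \eqref{over} give
\begin{align}
\|\phi_\tau-b\|_1\le C\tau+o(1).\label{close}
\end{align}

For $t\le2\tau$, the operator $T_t$ resamples at most $3\tau\sqrt n$ letters with probability $1-o(1)$. In that event, a sequence can be counted in $\tilde b$ after resampling only if it had $X\le-L\tau\sqrt n$ and $G_0\le\tau^{-1/2}+3L\tau$ before. For such a sequence,
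\[
T_tw=w\prod_i\big(1+(1-\ee^{-t/\sqrt n})g_0(a_i,e_i)\big)\le w\,\ee^{C\sqrt\tau}.
\]
Thus $\phi_\tau\le\ee^{C\sqrt\tau}b^\circ+o(1)$. Since $\phi_\tau\le1$, we get, uniformly in $(s,e)$,
\begin{align}
(1-b^\circ)_+\le1-\phi_\tau+C\sqrt\tau+o(1).\label{point}
\end{align}

Let $\Psi:[0,1]\to[0,1]$ be smooth. By \eqref{over}, \eqref{prof}, and \eqref{close}, any profile of $\Psi(\phi_\tau)$ differs on $\{Y<0\}$ from $\E_G[\Psi(b_\infty)|x,y,\vartheta]$ by $O(\tau)$ in $L^1$. On compact sets, the law of $(x,y,\vartheta)$ given $Y=0$ has bounded density with respect to its law given $Y<0$. Lemmas \ref{Llocal} and \ref{Lflat} therefore give
\begin{align}
\lim_{\tau\to0}\limsup_{n\to\infty}\Big|\sqrt n\,\E_P[\Psi(\phi_\tau)\,\omega\,k(X)]-p_0\E_0[\Psi(b_\infty)\,\omega\,\lambda_{\xi+\vartheta}(k)]\Big|=0\label{near}
\end{align}
for continuous compactly supported $\omega$ and $k$. By \eqref{AC} and uniform approximation, $\Psi(\cdot)k(\cdot)$ may be replaced by any continuous compactly supported function on $[0,1]\times\R$.

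Fix $\delta>0$, and take $\omega$ and $k$ with values in $[0,1]$. Apply Lemma \ref{Lconv} with $t=-n^{1/4}$. By \eqref{point}, for small $\tau$ and large $n$,
\[
\Delta(f)-\delta_n(m)\ge\E_P\big[\omega\,k(X)\,h_{\min(1,1-\phi_\tau+\delta)}(X)\big].
\]
Use \eqref{near}, and then let $\delta\downarrow0$ and $\omega,k\uparrow1$. Monotone convergence gives
\begin{align}
\liminf_{n\to\infty}\sqrt n\big(\Delta(f)-\delta_n(m)\big)\ge p_0\E_0[\lambda_{\xi+\vartheta}(h_{1-b_\infty})].\label{lower}
\end{align}

It remains to reduce the labels to a finite set. Take successively finer finite partitions that generate the $\sigma$-field of $\rho$. For a cell $j$ of positive probability, let $q_j$ be that probability under $q$. Let $\pi_j$ be the density of $\int_j\rho\,q(d\rho)$ with respect to the law of $(x,\vartheta)$. This is an allocation, whose load is the $q$-average of $b_\infty$ over the cell at fixed $y$. By martingale convergence, these loads tend to $b_\infty$ almost surely under the product of $q$ and the law of $y$. By absolute continuity, the same holds in the extended model given $Y=0$.

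Mix each of these allocations as in \eqref{mix}. The integrands of the costs are then bounded by $C(\log(1/\delta)+1+|y|^2)$. By dominated convergence, the upper limit of the costs is at most the expectation in \eqref{lower} plus $C\delta\log(1/\delta)$. Letting $\delta\to0$ completes the proof of \eqref{goal}, and hence of \eqref{main}.

Finally, Theorem \ref{T1} allows us to apply \eqref{main} at $m=\ell_n^\varepsilon$. This gives $\ell_n^\varepsilon\le m_n+o(1)$. Applying it at $M=\lfloor\exp(m_n-\eta)\rfloor$ for each fixed $\eta>0$ gives the opposite inequality.\hfill$\square$

\section{Proof of Theorem \ref{T3}}\label{S7}
\subsection{Part (a)}
Suppose that $P$ is balanced and $\T$ is trivial. Then $\imath-\E[\imath|E]\in\cK$, so $x$ and $Y$ are independent given $y$. Put $t_j(y):=\E_G[\pi_j|y]/q_j$. Then $b_j=(1-u)t_j$ and $\sum_jq_jt_j=1$. Given $y$, the cost is
\[
\sum_jq_j\,t_j\,\lambda_\xi(h_{1-(1-u)t_j}).
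\]
The function $t\mapsto\lambda_\xi(h_{1-(1-u)t})$ is convex and nondecreasing, so its product with $t\ge0$ is convex. By Jensen's inequality, the choice $t_j=1$ is optimal.

Under the second hypothesis, let $y_0\ne0$ be the component of $\E[\imath|E]$ orthogonal in $L^2(P_E)$ to all $P_{A|E}(\alpha|\cdot)$. It belongs to $\cH_E$ and is orthogonal to $\cH_A$. So the conditional law of $x$ is the same at $y$ and at $y-ty_0$, while $u(y-ty_0)\to0$ as $t\to\infty$. The constraint \eqref{load} then gives $\E_G[\pi_j|y]\le q_j$. Summing over $j$ forces equality for all $y$. By the rank condition, the projection of $\cH_E$ on $\cH_A$ is onto. Thus a Gaussian convolution of the bounded function $\E_G[\pi_j|x]-q_j$ vanishes identically, and so does that function. Every allocation therefore has $b_j=1-u$ and the value $\Gamma_{\rb}$.

\subsection{Part (b)}
Since $V_1=0$, the variables $Y$ and $y$ are independent and $u=\varepsilon$. Hence $\Gamma_{\rb}=\log(1/\varepsilon)$. The balanced case follows from (a).

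For a bounded complex function $t(x)$, put $t_0(y):=\E_0[t|y]$ and $t_-(y):=\E_G[t\one\{Y\le0\}|y]$. For small $\eta$, consider the allocation with four classes given by $q_j=\frac14$ and $\pi_j=\frac14(1+\eta\re(\mathrm i^jt))$. Expanding the logarithm gives
\begin{align}
\E_0[\Lambda]=\log\frac1\varepsilon+\frac{\eta^2}{2\varepsilon}\E_G\Big[\re(\bar t_0t_-)+\frac{|t_-|^2}{2\varepsilon}\Big]+O(\eta^3).\label{second}
\end{align}

If $P$ is not balanced, some linear function $x_1$ of $x$ has covariance $V$ with $Y$. Then $(x_1-Y,y)$ is independent of $Y$. For $t=\exp(\zeta x_1)$ with complex $\zeta$, we have $t_0\ne0$ and $t_-=It_0$, where
\[
I:=\int_{-\infty}^0\ee^{\zeta v}p_Y(v)\,dv=\frac{p_0}\zeta-\frac{p_Y'(0)}{\zeta^2}+O(|\zeta|^{-3}).
\]
Here $p_Y$ is the density of $Y$. The expansion follows by integration by parts, with $\re\zeta$ fixed and $|\zeta|\to\infty$. Consequently,
\[
|\zeta|^2\Big(\re I+\frac{|I|^2}{2\varepsilon}\Big)\to p_0\re\zeta+p_Y'(0)+\frac{p_0^2}{2\varepsilon}.
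\]
Choose $\re\zeta$ so that this limit is negative, and then choose $|\zeta|$ large. The expectation on the right of \eqref{second} is negative for this $t$. By dominated convergence, it remains negative for the bounded function $t\one\{|x_1|\le R\}$ when $R$ is large. Thus $\Gamma<\log(1/\varepsilon)$.

\subsection{Part (c)}
Here $\imath=\log P_N(N)$. So $\delta_n$ does not depend on $p_E$, we have $V_1=0$, and $\T$ is trivial. If $p_E=\frac12$, the source is balanced. By (a), the constant $\Lambda=\log(1/\varepsilon)$ is optimal. Comparing \eqref{main} with \eqref{edge} gives \eqref{bsc}.

Now let $p_E\to0$. Identify $x$ with a standard Gaussian scalar whose correlation with $Y$ is nonnegative. This correlation equals that between $A$ and $N$ in absolute value, so it tends to one. Fix a small $\eta>0$ and use two classes, with $q_1=\sqrt\eta$ and $\pi_1=\one\{|x+z|\le\eta\}$. For small $p_E$, the variance of $x$ given $y$ is at least $\frac12$. Hence
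\[
b_1\le2\sqrt\eta,\qquad b_2\le\frac{1-\varepsilon}{1-\sqrt\eta}<1 .
\]
Given $Y=0$, the variable $x$ tends to $-z$ in probability. Therefore $\limsup_{p_E\to0}\E_0[\Lambda]\le-\log(1-2\sqrt\eta)$. Theorem \ref{T2}, \eqref{edge}, and the bounds on the slope of $t+\psi(t)$ give
\[
0\le H_{\min}^\varepsilon-\ell_n^\varepsilon\le\ee^d\,\E_0[\Lambda]+o(1).
\]
The span $d$ depends only on $p_N$. Letting $\eta\to0$ completes the proof.\hfill$\square$

\section{Conclusions}\label{S8}
\begin{table}[h]
\caption{Gap between the upper and lower bounds on $\ell_n^\varepsilon$ for fixed $\varepsilon$.}\label{tab}
\centering
\begin{tabular}{|l|c|c|}
\hline
Source & Earlier gap & This paper\\\hline
Finite, $V>0$ & $\frac12\log n+O(1)$ \cite{H18} & $O(1)$, Theorem \ref{T1}\\\hline
Positive full-rank & $\frac12\log n+O(1)$ \cite{H18} & $o(1)$, Theorem \ref{T2}\\\hline
Uniform bit, binary symmetric channel & $O(1)$ \cite{YSP} & $o(1)$, \eqref{bsc}\\\hline
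\end{tabular}
\end{table}

Table \ref{tab} compares the results with earlier bounds. The logarithmic gap of \cite{H18} is closed for every finite source with $V>0$, and the constant gap is closed for every positive full-rank source. In the latter class, the optimal constant can require a hash function adapted to the source.

Three questions remain. The constant term is not determined here for matrices with zero entries or dependent rows. The remainder in Theorem \ref{T2} is obtained by compactness and has no explicit rate. We also have no closed form for $\Gamma$ when random binning is suboptimal.

\end{document}
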